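\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PI}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\ind}{ind}

\title[Closedness in Polyak's theorem]{Polyak's closedness theorem on Hilbert spaces holds generically for six quadratic functions, but not for seven}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when the joint image of finitely many quadratic functions on an infinite dimensional real Hilbert space is closed. If the quadratic parts span at most six dimensions modulo compact operators, we prove that the image is closed for generic linear terms, with no definiteness assumption. In contrast, there are seven positive invertible operators for which no choice of linear terms gives a closed image. Both facts follow from an exact criterion on the joint essential numerical range. We also extend the closedness theorems of Contino, Fongi and Muro to any number of functions, and we find necessary and sufficient conditions for two and three functions.
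\end{abstract}

\maketitle

\section{Introduction}
In \cite{Polyak}, Polyak studied the joint image of quadratic functions
$$
\phi_j(x)=\PI{A_jx}{x}+\PI{x}{a_j}+b_j,\qquad j=1,\dots,m,
$$
on $\R^n$, assuming that some linear combination of the symmetric matrices $A_j$ is positive definite. He showed that the image is closed and convex for two functions when $n\ge2$, and for three homogeneous forms when $n\geq 3$.

In \cite{CFM}, following earlier work of Baccari and Samet \cite{BS}, Contino, Fongi and Muro proved that convexity survives on any real Hilbert space $\HH$, and that closedness does not. They recovered closedness, for two functions or three forms, when one combination is positive and invertible and the remaining operators are compact and have a common isotropic vector. They asked for necessary and sufficient conditions. Further convexity results can be found in \cite{FO,Nguyen}.

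Two other lines of work concern closedness. Lancaster \cite{Lancaster} described the closure of the numerical range of an operator by means of its essential numerical range, and versions for tuples were given in \cite{MT,CLP}. In finite dimensions, Dinh, Jelonek and Pham \cite{DJP} showed that a generic linear perturbation of a continuous semialgebraic map has closed image; see \cite{BM} for linear images of cones. Their theorem applies to any number of quadratic functions.

Our main result determines how much of this remains true in infinite dimensions. Let $A_1,\dots,A_m$ be arbitrary bounded selfadjoint operators. We prove that \emph{if they span a space of dimension at most six modulo the compact operators, in particular if $m\le6$, then the joint image is closed for all $(a_1,\dots,a_m)$ in a dense $G_\delta$ subset of $\HH^m$} (Corollary \ref{six}). In the closedness theorems of \cite{CFM} this dimension is one. The bound is optimal: \emph{for each $m\ge7$ there are $m$ positive invertible operators such that the image is not closed for any choice of the linear terms} (Example \ref{seven}). More generally, Theorem \ref{main} identifies exactly those essential numerical ranges that guarantee generic closedness.

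The proof rests on closedness criteria for prescribed linear terms, which we present first. Theorems \ref{homog} and \ref{nonhomog} hold for any number of functions, need no compactness, have optimal constants, and contain the closedness theorems of \cite{CFM}. We answer the question of \cite{CFM} for three forms (Proposition \ref{finsler}) and, when a combination is positive and invertible, for two functions (Corollary \ref{two}). Under the latter hypothesis we also characterize the triples of operators that give a closed image for all linear terms (Theorem \ref{three}). We close with applications to the existence of minimizers.

\section{Closedness of the joint image: the homogeneous case}
This section treats quadratic forms. The three lemmas allow linear terms, since they are used again later. We begin with the notation.

From now on $\HH$ is an infinite dimensional real Hilbert space and $A_1,\dots,A_m$ are bounded selfadjoint operators on it. We write $R(T)$ for the range of $T$, $N(T)$ for its nullspace, and $P_\M$ for the orthogonal projection onto $\M$. The notation $T>0$ means that $\PI{Tx}{x}>0$ for $x\neq0$, and $GL(\HH)^+$ consists of the invertible selfadjoint $T>0$. On Euclidean spaces we use $\lambda\cdot k$ and $|k|$, and $\R_+=[0,\infty)$.

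The constants $b_j$ only translate the image, so we omit them. For $a\in\HH^m$ put
$$
F(x)=(f_j(x))_{j=1}^m:=(\PI{A_jx}{x})_{j=1}^m,\qquad
\Phi(x)=\Phi_a(x):=F(x)+(\PI{x}{a_j})_{j=1}^m .
$$
For $\lambda\in\R^m$ let $A_\lambda=\sum\lambda_jA_j$, $a_\lambda=\sum\lambda_ja_j$, $f_\lambda=\lambda\cdot F$ and $\phi_\lambda=\lambda\cdot\Phi$. Thus $\phi_\lambda$ has a critical point if and only if $a_\lambda\in R(A_\lambda)$. We call $\Phi$ \emph{coercive} if $|\Phi(x)|\to\infty$ as $\|x\|\to\infty$. This holds whenever some $A_\mu\in GL(\HH)^+$. A point is \emph{regular} for a map if the derivative there is onto.

The \emph{joint essential numerical range} $W_e$ is the set of all limits $\lim F(v_n)$, where $(v_n)$ is a weakly null sequence of unit vectors. Equivalently, $k\in W_e$ if and only if for each finite set $S\subset\HH$ and each $\varepsilon>0$
\begin{equation}\label{We}
\text{there is a unit vector } v\perp S\text{ with }|F(v)-k|<\varepsilon .
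\end{equation}
This set is nonempty and compact. As in the complex case \cite{LP}, it is convex: use \eqref{We} and the identity $F(\sqrt t\,v+\sqrt{1-t}\,w)=tF(v)+(1-t)F(w)$, valid for $w\perp v,A_1v,\dots,A_mv$.

The first lemma is a non-homogeneous version of the known descriptions of the closure of a numerical range; compare \cite{Lancaster} and \cite[Theorem 4.3]{CLP}.

\begin{lemma}\label{closure}
We have $\Phi(\HH)+\R_+W_e\subseteq\overline{\Phi(\HH)}$. Moreover:
\begin{enumerate}
\item If $\Phi$ is coercive, then $0\notin W_e$, and $\Phi(\HH)$ is closed if and only if
\begin{equation}\label{ray}
\Phi(x)+\R_+k\subseteq\Phi(\HH)
\end{equation}
for every $x\in\HH$ and every extreme point $k$ of $W_e$.
\item Suppose that $A_\lambda>0$, $a_\lambda\in R(A_\lambda)$ and $\lambda\cdot k=0$ for some nonzero $k\in W_e$. Then $\phi_\lambda$ has a unique minimizer $x$, and $\Phi(x)+k\in\overline{\Phi(\HH)}\setminus\Phi(\HH)$.
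\end{enumerate}
\end{lemma}
\begin{proof}
If $y_n\to0$ weakly, then $\Phi(x+y_n)=\Phi(x)+F(y_n)+o(1)$. This gives the inclusion. It also shows that $\Phi$ is not coercive when $0\in W_e$.

Let $\Phi$ be coercive and $\Phi(x_n)\to p$. Along a subsequence, $x_n\to x$ weakly and $\|x_n-x\|\to r$. If $r=0$ then $p=\Phi(x)$, and otherwise $r^{-2}(p-\Phi(x))\in W_e$. So the inclusion is an equality. The vectors $k$ that satisfy \eqref{ray} for all $x$ form a convex cone, and $W_e$ is the convex hull of its extreme points. This proves (1).

In (2), $\phi_\lambda$ is strictly convex and has a critical point $x$. If $\Phi(y)=\Phi(x)+k$, then $\phi_\lambda(y)=\phi_\lambda(x)$. Hence $y=x$ and $k=0$, a contradiction.
\end{proof}

To establish \eqref{ray} without convexity, we use a standard consequence of Brouwer's theorem.

\begin{lemma}\label{brouwer}
Let $E$ be a Euclidean space, $G:E\to\R^m$ a $C^1$ map, and $C\subset\R^m$ a compact set each of whose points is the image of a regular point of $G$. There are $\rho,\delta>0$ such that $C\subseteq\tilde G(E)$ for every continuous $\tilde G$ satisfying $|\tilde G(u)-G(u)|\le\delta$ for $|u|\le\rho$.
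\end{lemma}
\begin{proof}
Given $p_0\in C$, the map $G$ has a continuous right inverse $h$ on some closed ball of center $p_0$ and radius $2r$. Suppose that $|\tilde G-G|\le r$ on the range of $h$ and $|p-p_0|\le r$. Then $z\mapsto p+z-\tilde G(h(z))$ maps the ball into itself, and a fixed point satisfies $\tilde G(h(z))=p$. Now cover $C$ by finitely many of the balls $|p-p_0|<r$.
\end{proof}

Whenever a nonzero $k\in W_e$ has been fixed, we write $\Psi:=P_{k^\perp}\Phi:\HH\to k^\perp$.

\begin{lemma}\label{regular}
Let $0\ne k\in W_e$. Then \eqref{ray} holds if $x$ is a regular point of $\Psi$, or a limit of regular points $x_n$ with $\Psi(x_n)=\Psi(x)$.
\end{lemma}
\begin{proof}
Let $x$ be regular, and take a finite dimensional subspace $E$ with $D\Psi(x)E=k^\perp$. Define $G(u,s)=\Phi(x+u)+s^2k$ on $E\times\R$. For $s>0$, the point $(0,s)$ is regular for $G$. Take weakly null unit vectors $v_n$ with $F(v_n)\to k$. Then $\Phi(x+u+sv_n)\to G(u,s)$ uniformly on bounded sets. By Lemma \ref{brouwer}, $\Phi(x)+s^2k\in\Phi(\HH)$.

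In the second case $\Phi(x_n)=\Phi(x)+\tau_nk$ with $\tau_n\to0$, and we apply the first case to each $x_n$.
\end{proof}

The \emph{multiplicity} of $k\neq0$ is the supremum of the dimensions of the subspaces $V$ such that $F(v)$ is a positive multiple of $k$ for every nonzero $v\in V$.

\begin{theorem}\label{homog}
Let $m\ge3$ and $A_\mu\in GL(\HH)^+$ for some $\mu$. If every extreme point of $W_e$ has multiplicity at least $m-2$, then $F(\HH)$ is closed.
\end{theorem}
\begin{proof}
We check \eqref{ray} for $\Phi=F$ and an extreme point $k$. Note that $\mu\cdot k>0$. If $\Psi(x)=0$, then $F(x)+\R_+k\subseteq\R_+k\subseteq F(\HH)$.

Suppose that $\Psi(x)\ne0$. Take $V$ of dimension $m-2$ as in the definition of multiplicity. Then $V+\R x$ has dimension $m-1$. If $D\Psi(x)$ is injective on this space, Lemma \ref{regular} applies. Otherwise, since $D\Psi(x)x=2\Psi(x)\neq0$, there is a nonzero $v\in V$ with $D\Psi(x)v=\beta\Psi(x)$. Changing the sign of $v$, we may assume $\beta\ge0$. The vectors $y_s=(1+\beta s)^{-1/2}(x+sv)$, $s\ge0$, satisfy $\Psi(y_s)=\Psi(x)$, and $k\cdot F(y_s)\to+\infty$ as $s\to\infty$. The intermediate value theorem gives \eqref{ray}.
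\end{proof}

For $m=3$ the condition is also necessary, by Lemma \ref{closure}, and we obtain the real form of Lancaster's criterion. It contains \cite[Theorem 2.7]{CFM}. Indeed, if $A_1,A_2$ are compact then $W_e$ lies on the third axis, and a common isotropic vector gives multiplicity at least one. The number $m-2$ cannot be lowered.

\begin{example}
On $\R\times\R^{m-3}\times\ell_2$ let
$$
F(t,u,y)=\Big(t^2,\ tu,\ \sum_n y_n^2/n,\ t^2+|u|^2+\|y\|^2\Big).
$$
The only point of $W_e$ is $k=(0,\dots,0,1)$, and its multiplicity is $m-3$. The point $F(1,0,0)+k$ is not a value of $F$, so the image is not closed.
\end{example}

For three forms we can dispense with invertibility. Closedness is then equivalent to the validity of Finsler's lemma in the span of the operators.

\begin{proposition}\label{finsler}
Let $m=3$ and $A_\mu>0$ for some $\mu$. The following are equivalent:
\begin{itemize}
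\item[(i)] $F(\HH)$ is closed.
\item[(ii)] Whenever $A_\lambda\ge0$ and $f_\nu>0$ on $N(A_\lambda)\setminus\{0\}$, there is $t\in\R$ with $A_\nu+tA_\lambda\ge0$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $D$ be the intersection of $F(\HH)$ with the plane $\mu\cdot z=1$. It is convex by \cite[Theorem 2.10]{CFM}. Since $F(\HH)=\R_+D$, condition (i) says that $D$ is compact. For $\lambda,\nu$ as in (ii), the relatively open sets $\{z\in D:(\nu+t\lambda)\cdot z>0\}$ increase with $t$ and cover $D$. So (i) implies (ii).

Assume (ii). Taking $\lambda=\mu$ shows that $D$ is bounded. Suppose that $p\in\overline D\setminus D$. Separate $p$ from $D$ by a line in the plane, and then separate $p$ from the part of $D$ on that line. This gives $\lambda,\nu\perp p$ as in (ii). Then $\lambda'=\nu+(t+1)\lambda$ satisfies $A_{\lambda'}>0$ and $\lambda'\cdot p=0$. Applying (ii) to $\lambda'$ and $-\mu$, we get $t'$ with $t'\lambda'\cdot z\ge1$ on $\overline D$. This fails at $p$.
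\end{proof}

\section{The non-homogeneous case}
We now allow linear terms, and we treat singular points of $\Psi$ by a second order argument. For a quadratic form $q$, let $\ind q$ be the supremum of the dimensions of the subspaces on which $q$ is negative definite. We need the following result from \cite[Chapter 20]{AS}.

\begin{theorem}[Regular zeros]\label{AS}
Let $Q:\R^N\to\R^d$ be a homogeneous quadratic map with $\ind(\lambda\cdot Q)\ge d$ for every nonzero $\lambda\in\R^d$. Then $Q$ vanishes at some regular point.
\end{theorem}

The rescaling in the next proof is the usual one in second order open mapping theorems, see \cite{AS}.

\begin{lemma}\label{second}
Let $0\ne k\in W_e$ and $x\in\HH$. Put $\M=N(D\Psi(x))$ and $\Lambda=\{\lambda\in k^\perp:D\phi_\lambda(x)=0\}$. If $\ind(f_\lambda|_\M)\ge\dim\Lambda$ for every nonzero $\lambda\in\Lambda$, then \eqref{ray} holds.
\end{lemma}
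\begin{proof}
By Lemma \ref{regular} we may assume $\Lambda\ne\{0\}$. Since the unit sphere of $\Lambda$ is compact, the index condition already holds on a finite dimensional subspace $E\subset\M$. By Theorem \ref{AS}, $P_\Lambda F|_E$ has a regular zero $z$.

Let $Y=R(D\Psi(x))$, so that $k^\perp=Y\oplus\Lambda$ orthogonally. Take a finite dimensional $E'\supseteq E$ with $D\Psi(x)E'=Y$, and define
$$
\Gamma(s,y)=D\Psi(x)y+sP_YF(y)+P_\Lambda F(y),\qquad (s,y)\in\R\times E'.
$$
Then $\Gamma(0,z)=0$ and $D_y\Gamma(0,z)$ maps onto $k^\perp$. By the implicit function theorem, for small $s$ the map $\Gamma(s,\cdot)$ has a regular zero $y_s$, with $y_s\to z$ as $s\to0$. Moreover,
$$
\Psi(x+sy)-\Psi(x)=(sP_Y+s^2P_\Lambda)\Gamma(s,y).
$$
Hence, for small $s\ne0$, the point $x+sy_s$ is regular for $\Psi$ and lies in the fiber of $x$. Lemma \ref{regular} finishes the proof.
\end{proof}

\begin{theorem}\label{nonhomog}
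Let $0\ne k\in W_e$. Then \eqref{ray} holds for all $x$ under either of the following conditions:
\begin{itemize}
\item[(a)] $\ind f_\lambda\ge m-1$ for every nonzero $\lambda\perp k$ such that $a_\lambda\in R(A_\lambda)$;
\item[(b)] $k$ has multiplicity at least $m-1$.
\end{itemize}
Consequently, if $\Phi$ is coercive and each extreme point of $W_e$ satisfies {\rm(a)} or {\rm(b)}, then $\Phi(\HH)$ is closed.
\end{theorem}
\begin{proof}
Assume (a). In the notation of Lemma \ref{second}, $\M$ has codimension $m-1-\dim\Lambda$. Restriction to $\M$ lowers the index by at most this number. Since $a_\lambda\in R(A_\lambda)$ for $\lambda\in\Lambda$, that lemma applies.

Assume (b), and take a corresponding subspace $V$ of dimension $m-1$. If $D\Psi(x)$ is injective on $V$, then $x$ is regular and Lemma \ref{regular} applies. Otherwise $D\Psi(x)v=0$ for some nonzero $v\in V$. Then $\Phi(x+sv)=\Phi(x)+(\alpha s^2+\beta s)k$ with $\alpha>0$, which gives \eqref{ray}. The last assertion follows from Lemma \ref{closure}.
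\end{proof}

\begin{example}
Neither bound can be lowered. For $m\geq2$, on $\R^{m-2}\times\ell_2$ let
$$
\Phi(u,y)=\Big(u,\ \sum_n y_n^2/n-\gamma|u|^2,\ |u|^2+\|y\|^2\Big).
$$
The only point of $W_e$ is $(0,\dots,0,1)$. It is not a value of $\Phi$, so the image is not closed. With $m-2$ in place of $m-1$, condition (a) holds for $\gamma=1$ and condition (b) holds for $\gamma=0$.
\end{example}

For $m=2$, condition (b) yields \cite[Proposition 3.3]{CFM}, and the two conditions together are exact.

\begin{corollary}\label{two}
Let $m=2$ and $A_\mu\in GL(\HH)^+$ for some $\mu$. Then $\Phi(\HH)$ is closed if and only if $a_\lambda\notin R(A_\lambda)$ whenever $A_\lambda>0$ and $A_\lambda$ is not invertible.
\end{corollary}
\begin{proof}
If $A_\lambda>0$ is not invertible, there are unit vectors $v_n$ with $A_\lambda v_n\to0$. They are weakly null because $R(A_\lambda)$ is dense. So $\lambda\cdot k=0$ for some $k\in W_e$, and necessity follows from Lemma \ref{closure}.

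If $\Phi(\HH)$ is not closed, some $k\in W_e$ violates both (a) and (b). Thus there is a nonzero $\lambda\perp k$ with $A_\lambda\ge0$ and $a_\lambda\in R(A_\lambda)$. As $\lambda\cdot k=0$, the operator $A_\lambda$ is not invertible. A nonzero $v\in N(A_\lambda)$ would satisfy $F(v)\in\lambda^\perp=\R k$ and $\mu\cdot F(v)>0$, giving (b). Hence $A_\lambda>0$.
\end{proof}

The image of three functions need not be convex, but we can still decide which operators make it closed for all linear terms.

\begin{theorem}\label{three}
Let $m=3$ and $A_\mu\in GL(\HH)^+$ for some $\mu$. Then $\Phi_a(\HH)$ is closed for every $a\in\HH^3$ if and only if each $k\in W_e$ has these two properties:
\begin{itemize}
\item[(i)] $k\in F(\HH)$;
\item[(ii)] for every basis $\lambda,\nu$ of $k^\perp$ and every $c\in\HH$, there is a unit vector $y$ with $f_\lambda(y)=0$ and $|f_\nu(y)|\ge|\PI yc|$.
\end{itemize}
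\end{theorem}
\begin{proof}
The choice $a=0$ shows that (i) is necessary. If (ii) fails, then
\begin{equation}\label{fail}
|f_\nu(y)|<|\PI yc|\,\|y\|\quad\text{whenever } y\ne0,\ f_\lambda(y)=0.
\end{equation}
Choose $a$ with $a_\lambda=a_\mu=0$ and $a_\nu=c$. If $\Phi(y)=tk$ with $t>0$, then $\|y\|>1$ by \eqref{fail}, while $f_\mu(y)=t\mu\cdot k$. This is impossible for small $t$, so the image is not closed.

Conversely, assume (i) and (ii). The map $\Phi_a(x+\cdot)-\Phi_a(x)$ has the form $\Phi_{a'}$, so it suffices to prove \eqref{ray} at $x=0$ for every $a$. Let $Z=\Psi^{-1}(0)$. We are done if $0$ lies in an unbounded connected subset of $Z$, because $\Phi(Z)\subseteq\R k$ and $\phi_\mu\to+\infty$ at infinity. So we may assume that $Z$ contains no line through $0$ and, by Lemma \ref{regular}, that $0$ is not regular.

Take $w$ with $F(w)=k$. Since $\R w\not\subseteq Z$, we have $D\Psi(0)w\ne0$. Hence $k^\perp$ has a basis $\lambda,\nu$ such that $a_\lambda=0$ and $c:=a_\nu$ satisfies $\PI wc\ne0$. Apply (ii) to $nc$. As $Z$ contains no line through $0$, we obtain a bounded sequence with
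\begin{equation}\label{yn}
f_\lambda(y_n)=0,\qquad f_\nu(y_n)\ne0,\qquad t_n:=-\PI{y_n}{c}/f_\nu(y_n)\to0 .
\end{equation}

Suppose first that $f_\lambda$ is semidefinite. It then vanishes on the plane spanned by the independent vectors $y_1$ and $w$. We have $\phi_\nu(sy_1+tw)=\phi_\nu(sy_1)+t\ell(s)$, where $\ell$ is affine and $\ell(0)=\PI wc\ne0$. On one of the half-lines $s\ge0$, $s\le0$ the function $\ell$ has no zero. There the equation $t=-\phi_\nu(sy_1)/\ell(s)$ defines an unbounded curve in $Z$ starting at $0$.

If $f_\lambda$ is indefinite on $c^\perp$, Lemma \ref{second} applies with $\Lambda=\R\lambda$ and $\M=c^\perp$.

In the remaining case $f_\lambda$ is semidefinite on $c^\perp$ but not on $\HH$, and so $N(A_\lambda)\subseteq c^\perp$. We claim that \eqref{yn} can be achieved with $y_n\notin c^\perp$. This is clear if $f_\lambda$ has no nontrivial zero in $c^\perp$. Any such zero $y$ has $f_\nu(y)\ne0$, since $\R y\not\subseteq Z$. It is therefore enough to approximate one of them by zeros of $f_\lambda$ outside $c^\perp$.

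If there is a nonzero $y\in N(A_\lambda)$, use $y+w/n$. Otherwise $A_\lambda$ is injective. By semidefiniteness it maps the zeros of $f_\lambda$ in $c^\perp$ into $\R c$. So these zeros form a line $\R y$, and $\PI{A_\lambda y}{w}\ne0$. For $h\in c^\perp\setminus\R y$ and small $s\neq0$, the expression
$$
f_\lambda(y+sh+tw)=s^2f_\lambda(h)+2t\PI{A_\lambda(y+sh)}{w}
$$
vanishes at some $t\ne0$ of order $s^2$. The claim follows.

Now $z_n=t_ny_n\in Z$ and $z_n\to0$. The functional $D\phi_\lambda(z_n)$ is nonzero, because $z_n\notin c^\perp$, and it vanishes at $z_n$. On the other hand, $D\phi_\nu(z_n)z_n=f_\nu(z_n)\ne0$. So each $z_n$ is regular, and Lemma \ref{regular} applies.
\end{proof}

Condition (ii) depends on the rate of decay of eigenvalues.

\begin{example}
Let $\HH$ have orthonormal basis $(e_n)_{n\ge0}$. For $\alpha>0$ put
$$
f_1(x)=-x_0^2+\sum_{n\ge1}\frac{x_n^2}{n^\alpha},\qquad f_2(x)=\sum_{n\ge1}\frac{(-1)^nx_n^2}{n},\qquad f_3(x)=\|x\|^2 .
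$$
Then the image is closed for all linear terms if and only if $\alpha>2$.

Indeed, $W_e=\{(0,0,1)\}$ and (i) holds. If $\alpha\le2$ and $f_1(y)=0$, the Cauchy--Schwarz inequality gives $|f_2(y)|\le|y_0|\|y\|$. So \eqref{fail} holds with $c=2e_0$.

Let $\alpha>2$ and suppose that \eqref{fail} holds. Then $f_\lambda$ is definite on $c^\perp$, which forces $\lambda_2=0$. After rescaling $c$, we may take $f_\lambda=f_1$ and $f_\nu=f_2$. The functional $\PI{\cdot}{c}$ has constant sign on the connected set $\{f_1=0,\ y_0=1\}$, which contains $e_0\pm n^{\alpha/2}e_n$. Hence $n^{\alpha/2}|c_n|<|c_0|$. At these points \eqref{fail} gives $n^{\alpha-1}<2|c_0|(1+n^\alpha)^{1/2}$, which is false for large $n$.
\end{example}

\section{Generic linear terms}
In this section we prove the main result. No combination of the operators is assumed to be definite. A property holds for \emph{generic} $a$ if it holds on a dense $G_\delta$ subset of $\HH^m$.

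For a nonempty compact convex set $W\subset\R^m$, consider the compact set
$$
\Sigma(W)=\{\lambda\in\R^m:\ |\lambda|=1,\ \min_{k\in W}\lambda\cdot k=0\}.
$$
We call $W$ \emph{admissible} if it carries a Borel probability measure $\sigma$ such that
\begin{equation}\label{adm}
\int_W\frac{d\sigma(k)}{(\lambda\cdot k)^2}=\infty\qquad\text{for every }\lambda\in\Sigma(W),
\end{equation}
where $1/0=\infty$. The number six comes from the next lemma. The use of the nearest point map in its proof is borrowed from Dudley's approximation of convex bodies \cite{Dudley}.

\begin{lemma}\label{geometry}
The set $W$ is admissible if $0\in W$, if $W$ is a polytope, or if $\dim\Span W\le6$.
\end{lemma}
\begin{proof}
In the first two cases take the point mass at $0$ and the uniform measure on the vertices, respectively. In the third case we may assume $0\notin W$. Choose $\mu$ with $0<\mu\cdot k\le1$ on $W$. The set $D=\{k/(\mu\cdot k):k\in W\}$ is compact, convex and of dimension at most five. We identify it isometrically with a subset of $\R^5$. Let $\pi:\R^5\to D$ be the nearest point map, and let $\Omega$ be the set of points within distance $3$ of $D$.

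Fix $\lambda\in\Sigma(W)$, and let $g$ be the affine function that it induces on $D$. It is $1$-Lipschitz and has minimum value $0$, at a point $z_0$. We claim that
\begin{equation}\label{diverge}
\int_\Omega g(\pi(y))^{-2}\,dy=\infty .
\end{equation}
This is clear if $g=0$. Otherwise $g(z)=s\,u\cdot(z_0-z)$ for some unit vector $u\in\R^5$ and $0<s\le1$. Consider the points $y=z_0+tu+h\in\Omega$ with $1\le t\le2$, $h\perp u$ and $|h|\le1$. Put $w=z_0-\pi(y)$, so that $u\cdot w\geq0$. The nearest point inequality reads $(w+tu+h)\cdot w\le0$. Therefore
$$
g(\pi(y))\le t\,u\cdot w\le|h||w|-|w|^2\le|h|^2 .
$$
Since $|h|^{-4}$ is not integrable on the unit ball of $\R^4$, we get \eqref{diverge}.

Returning to $\R^m$, the function $\tau(z)=\max\{t:tz\in W\}$ is upper semicontinuous on $D$ and takes values in $(0,1]$. Let $\sigma$ be the image of normalized Lebesgue measure on $\Omega$ under $y\mapsto\tau(\pi(y))\pi(y)$. Then \eqref{diverge} implies \eqref{adm}.
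\end{proof}

\begin{lemma}\label{nocritical}
Suppose that $W_e$ is admissible. For generic $a$, we have $a_\lambda\notin R(A_\lambda)$ simultaneously for all $\lambda\in\Sigma:=\Sigma(W_e)$.
\end{lemma}
\begin{proof}
For $N\in\mathbb N$, let $B_N$ be the set of those $a$ for which $a_\lambda=A_\lambda x$ for some $\lambda\in\Sigma$ and some $\|x\|\le N$. It is closed, because $\Sigma$ is compact and closed balls are weakly compact. By Baire's theorem, it suffices to show that $B_N$ has empty interior.

Fix $a^0\in\HH^m$ and $\varepsilon>0$. As $\eta\downarrow0$, the continuous functions $\lambda\mapsto\int(\lambda\cdot k+\eta)^{-2}d\sigma(k)$ increase to $\infty$ at each point of $\Sigma$. By compactness they do so uniformly. Fixing a small $\eta>0$ and approximating the integral by finite sums, we find $k_1,\dots,k_r\in W_e$ and weights $p_i\geq0$ with $\sum p_i=1$ such that
\begin{equation}\label{discrete}
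\varepsilon^2\sum_{i=1}^r\frac{p_i}{(\lambda\cdot k_i+\eta)^2}>N^2+1\qquad\text{for all }\lambda\in\Sigma .
\end{equation}
Let $T_\lambda=(|A_\lambda|+\eta I)^{-1}$, which is norm continuous in $\lambda$. Since $\|T_\lambda A_\lambda\|\le1$, each $a\in B_N$ satisfies $\|T_\lambda a_\lambda\|\le N$ for some $\lambda\in\Sigma$.

For $\lambda\in\Sigma$, the operator $|A_\lambda|-A_\lambda$ is compact. Otherwise the spectral subspace of $A_\lambda$ for some interval $(-\infty,-\delta]$, $\delta>0$, would be infinite dimensional, and it would produce $k\in W_e$ with $\lambda\cdot k<0$. Take weakly null unit vectors $v_n$ with $F(v_n)\to k_i$. By the Cauchy--Schwarz inequality,
$$
\|T_\lambda v_n\|\ge\PI{T_\lambda v_n}{v_n}\ge\frac1{\PI{|A_\lambda|v_n}{v_n}+\eta}\longrightarrow\frac1{\lambda\cdot k_i+\eta}.
$$
The convergence is uniform on $\Sigma$, by equicontinuity.

Now fix $a\in\HH^m$ and $j\le m$, and let $a'$ be obtained from $a$ by adding $\varepsilon\sqrt{p_i}\,v_n$ to $a_j$. The set $\{T_\lambda^2a_\lambda:\lambda\in\Sigma\}$ is compact, so $\PI{T_\lambda a_\lambda}{T_\lambda v_n}\to0$ uniformly. Hence, as $n\to\infty$ and uniformly on $\Sigma$,
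\begin{align*}
\|T_\lambda a'_\lambda\|^2&\ge\|T_\lambda a_\lambda\|^2+\frac{\varepsilon^2p_i\lambda_j^2}{(\lambda\cdot k_i+\eta)^2}-o(1),\\
\|a'-a^0\|^2&=\|a-a^0\|^2+\varepsilon^2p_i+o(1).
\end{align*}
Starting from $a^0$, perform this step once for each pair $(i,j)$, each time with $n$ large enough. By \eqref{discrete} and $\sum\lambda_j^2=1$, we arrive at $a$ with $\|a-a^0\|^2\le(m+1)\varepsilon^2$ and $\|T_\lambda a_\lambda\|>N$ for all $\lambda\in\Sigma$. Thus $a\notin B_N$.
\end{proof}

The next lemma is what allows us to drop definiteness. An alternative of this kind also underlies the finite dimensional results of \cite{BM,DJP}.

\begin{lemma}\label{dichotomy}
For generic $a$, the map $\Phi_a$ is coercive or onto $\R^m$.
\end{lemma}
\begin{proof}
The set $U=\{a:\liminf_{\|x\|\to\infty}|\Phi_a(x)|/\|x\|>0\}$ is open. Let $C_N\subset\R^m$ be the closed ball of center $0$ and radius $N$, and let $O_N$ be the interior of $\{a:C_N\subseteq\Phi_a(\HH)\}$. It suffices to prove that $U\cup O_N$ is dense for each $N$. So let $a\notin U$ and $\varepsilon>0$.

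Pick $k\in W_e$. There is $c\in\R^m$ such that each point of $C_N$ is the image of a regular point of
$$
G(u)=\varepsilon u+|u|^2k-c,\qquad u\in\R^m .
$$
If $k=0$, take $c=0$. Otherwise take $c=tk$ with $t$ large. For $p\in C_N$, put $u=\varepsilon^{-1}P_{k^\perp}p+sk$. The equation $G(u)=p$ becomes
$$
\varepsilon s+|k|^2s^2=t+|k|^{-2}p\cdot k-\varepsilon^{-2}|P_{k^\perp}p|^2 .
$$
It has a root $s>0$, and there $\det DG(u)=\varepsilon^{m-1}(\varepsilon+2s|k|^2)>0$. Let $\rho,\delta$ be given by Lemma \ref{brouwer} for $G$ and $C_N$.

Since $a\notin U$, there is $x\ne0$ with $|\Phi_a(x)+c|\le\varepsilon\|x\|$. By \eqref{We}, we can choose successively orthonormal vectors $v_1,\dots,v_m$ such that $|F(v_i)-k|\le\delta/(2\rho^2)$ and $v_i\perp x,\,A_jx,\,a_j,\,A_jv_l$ for all $j$ and all $l<i$. Set
$$
a_j'=a_j-\frac{(\Phi_a(x)+c)_j}{\|x\|^2}\,x+\varepsilon v_j .
$$
Then $\|a'-a\|^2\le(m+1)\varepsilon^2$, and
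$$
\Phi_{a'}\Big(x+\sum_iu_iv_i\Big)=\varepsilon u+\sum_iu_i^2F(v_i)-c .
$$
For $|u|\le\rho$, this differs from $G(u)$ by at most $\delta/2$. If $a'$ is replaced by any sufficiently close $a''$, the difference is at most $\delta$. Hence $a'\in O_N$.
\end{proof}

\begin{theorem}\label{main}
Let $W\subset\R^m$ be nonempty, compact and convex.
\begin{enumerate}
\item If $W$ is admissible, then for all bounded selfadjoint $A_1,\dots,A_m$ with $W_e=W$, the set $\Phi_a(\HH)$ is closed for generic $a$.
\item If $W$ is not admissible, there are diagonal operators $A_1,\dots,A_m$ on $\ell_2$, with $W_e=W$ and with a combination in $GL(\ell_2)^+$, such that $\Phi_a(\ell_2)$ is not closed for any $a$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $a$ satisfy the conclusions of Lemmas \ref{nocritical} and \ref{dichotomy}. If $\Phi_a$ is onto, its image is closed. So assume that it is coercive. Let $k\in W_e$, and let $\lambda\perp k$ be a unit vector with $a_\lambda\in R(A_\lambda)$. Then $\lambda\notin\Sigma(W)$, so $\lambda\cdot k'<0$ for some $k'\in W_e$. By \eqref{We}, there are infinitely many pairwise $A_\lambda$-orthogonal vectors at which $f_\lambda$ is negative. Thus $\ind f_\lambda=\infty$. Condition (a) of Theorem \ref{nonhomog} therefore holds for every $k\in W_e$, and the image is closed.

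(2) Take a dense sequence $(k_n)$ in $W$ in which each term occurs infinitely often, and define the operators by $F(x)=\sum_nx_n^2k_n$. Then $W_e=W$. By Lemma \ref{geometry} we have $0\notin W$, so some combination lies in $GL(\ell_2)^+$.

Given $a$, let $a_{j,n}$ be the coordinates of $a_j$, and put $p_n=2^{-n}+\sum_ja_{j,n}^2$. The measure $\sum_np_n\delta_{k_n}$ is finite and nonzero. Since $W$ is not admissible, there is $\lambda\in\Sigma(W)$ with
$$
\sum_n\frac{p_n}{(\lambda\cdot k_n)^2}<\infty .
$$
In particular all the diagonal entries $\lambda\cdot k_n$ of $A_\lambda$ are positive, so $A_\lambda>0$. The square of the $n$th coordinate of $a_\lambda$ is at most $p_n$, so $a_\lambda\in R(A_\lambda)$. By Lemma \ref{closure}(2), the image is not closed.
\end{proof}

\begin{corollary}\label{six}
Suppose that $A_1,\dots,A_m$ span a space of dimension at most six modulo the compact operators. Then $\Phi_a(\HH)$ is closed for generic $a$.
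\end{corollary}
\begin{proof}
If $A_\lambda$ is compact, then $\lambda\perp W_e$. Hence $\dim\Span W_e\le6$, and we apply Lemma \ref{geometry} and Theorem \ref{main}.
\end{proof}

Combined with \cite[Proposition 3.1]{CFM}, this shows that both conclusions of Polyak's theorem for two functions hold for generic linear terms under his original hypothesis $A_\mu>0$. We now show that six cannot be replaced by seven.

\begin{example}\label{seven}
Let $W=\{(1,s):s\in\R^6,\ |s|\le1\}\subset\R^7$. Then $\Sigma(W)$ consists of the vectors $(1,-\theta)/\sqrt2$ with $\theta\in S^5$. For $|s|\le1$ we have $1-\theta\cdot s\ge|\theta-s|^2/2$.

Let $d\theta$ be normalized surface measure. The function $|\cdot|^{-4}$ is the Newtonian kernel of $\R^6$, so $\int_{S^5}|\theta-s|^{-4}d\theta=1$ for $|s|<1$. By Fatou's lemma the integral is at most $1$ for $|s|=1$. Hence every probability measure $\sigma$ on the closed unit ball satisfies
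$$
\int_{S^5}\int\frac{d\sigma(s)}{(1-\theta\cdot s)^2}\,d\theta\le4,
$$
and $W$ is not admissible. Theorem \ref{main} gives seven diagonal operators, with $A_1=I$, for which the image is never closed.

For $m>7$ use $W\times\{0\}$. Replacing $A_j$ by $A_j+2I$ for $j\ge2$ amounts to an invertible linear change of coordinates in $\R^m$. So all the operators can be taken in $GL(\ell_2)^+$.
\end{example}

\begin{remark}
The set of good linear terms may have empty interior. For $A_1=\operatorname{diag}(1/n)$ and $A_2=I$, Corollary \ref{two} shows that the image is closed exactly when $a_1$ lies outside the dense subspace $R(A_1)$.
\end{remark}

\begin{remark}
If $0\in W_e$, then $\Phi_a$ is never coercive. By Lemma \ref{dichotomy}, $\Phi_a(\HH)=\R^m$ for generic $a$, whatever the value of $m$. This applies in particular when all the operators are compact.
\end{remark}

\section{Applications}
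Closedness of the joint image gives existence of minimizers without any weak lower semicontinuity. For a compact set $C\subset\R^{m-1}$, consider the problem
\begin{equation}\label{P}
\text{minimize }\phi_1(x)\quad\text{subject to}\quad(\phi_2(x),\dots,\phi_m(x))\in C .
\end{equation}
It includes quadratic equality constraints and two-sided inequalities.

\begin{proposition}
Suppose that $W_e$ is admissible, as is the case when there are at most five constraints. Then for generic $a$ the following holds: for every compact $C$, problem \eqref{P} has a solution whenever its value is finite.

For the seven operators of Example \ref{seven} with $A_1=I$, and for every $a$, there is a one-point set $C$ such that \eqref{P} has finite value and no solution.
\end{proposition}
\begin{proof}
If the value is finite, $\Phi$ is bounded along a minimizing sequence. When $\Phi(\HH)$ is closed, any cluster point of these values is the image of a solution. So the first part follows from Theorem \ref{main}.

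For the second part, the proof of Theorem \ref{main} gives $\lambda=(1,-\theta)/\sqrt2$ and a minimizer $x$ of $\phi_\lambda$ such that $p=\Phi(x)+(1,\theta)$ is not a value of $\Phi$. Let $C=\{(p_2,\dots,p_7)\}$. Since $\phi_\lambda\ge\lambda\cdot p$, every feasible $y$ has $\phi_1(y)>p_1$.

For $t>0$, the point $k=(1,\theta/(1+t))$ lies in the relative interior of $W$. So every nonzero $\nu\perp k$ takes a negative value on $W$, and $\ind f_\nu=\infty$. By Theorem \ref{nonhomog}, $\Phi(x)+(1+t)k=p+(t,0)$ is a value of $\Phi$. Hence the infimum is $p_1$, and it is not attained.
\end{proof}

Our second application concerns the regularized total least squares functional considered in \cite[Section 4]{CFM},
$$
G(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2}+\rho\|x\|^2,
$$
where $A$ is a bounded operator on $\HH$, $b\in\HH$ and $\rho>0$.

\begin{proposition}
Suppose that each of the two extreme values $\gamma$ of the spectrum of $A^*A$ is either an eigenvalue or satisfies $A^*b\notin R(A^*A-\gamma I)$. Then $G$ attains its infimum.
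\end{proposition}
\begin{proof}
A positive definite, non-invertible combination of $A^*A$ and $I$ is a multiple of $A^*A-\gamma I$, where $\gamma$ is one of these extreme values and is not an eigenvalue. By Corollary \ref{two}, the joint image of $\|Ax-b\|^2$ and $\|x\|^2$ is closed. The function $G$ depends continuously on this pair, and its minimizing sequences are bounded.
\end{proof}

\section{Conclusions}
On an infinite dimensional Hilbert space, the joint image of at most six quadratic functions is closed for generic linear terms, whatever the quadratic parts. With seven functions, closedness can fail for all linear terms, even when the operators are positive and invertible. Condition \eqref{adm} separates the essential numerical ranges that force the first behavior from those that allow the second.

For prescribed linear terms, we gave sufficient conditions with optimal constants for any number of functions, and exact conditions for three forms and, in the presence of a positive invertible combination, for two functions. Theorem \ref{three} describes the triples with such a combination whose image is closed for all linear terms. We do not know a corresponding description for four or more operators.

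\end{document}
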